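\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lbar}{\bar{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Proper Log Losses for Continuous Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a counterpart of the log loss for generative models on $\R^d$ that can only be sampled.
The loss is an explicit function of nearest-neighbor distances among $n\ge2$ draws from the model and one observation from the target, and it has no tuning parameter.
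It is strictly proper for every $n$.
As $n$ grows, its expectation converges to the cross entropy, with no smoothness assumption.
For distributions on an unknown $k$-dimensional submanifold, the regret converges to $d/k$ times the KL divergence.
In regular parametric models, the estimator defined by the simulation-averaged loss is asymptotically normal for every $n$, and its covariance tends to the Cram\'er--Rao bound.
On H\"older classes, the regret approaches KL at the best rate available to any one-observation loss with bounded second moment.
Finally, passing to a limit is necessary: in contrast with the discrete case, no stopping rule implements the cross entropy from a fixed number of target observations.
\end{abstract}

\section{Introduction}
Many generative models on continuous domains produce samples but have no usable density.
Examples include one-step image generators, ensemble weather forecasts, and scientific simulators.
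Such a model $p$ cannot be evaluated with the log loss $-\log p(y)$, the loss behind maximum likelihood and perplexity.

Frongillo, Kimpara and Waggoner \cite{fkw} formalized what a substitute should do.
A loss computed from samples is \emph{black-box proper} if its expectation is minimized when the model $p$ equals the target $q$.
On a finite domain, they show that the cross entropy cannot be obtained from a fixed number of draws, but can be obtained from a Poisson number of draws and one target observation.
Their construction counts exact matches between the draws and the observation, so it does not apply to densities.
They list continuous domains as the first direction for future work.

On $\R^d$, the losses in common use are of two kinds.
Kernel scores, such as the energy score, are exactly proper, but additional draws bring them no closer to the likelihood.
Plugging a density estimate into the log loss does approach the likelihood, but at a finite sample size it generally rewards a model other than the target.
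This paper gives one loss with both properties.

\paragraph{Our results.}
We start from the logarithm of the distance between the observation and its nearest draw.
This loss is improper, and no penalty on the draws repairs it (Claim~\ref{cl:naive}).
However, it can be repaired once distance is measured with a ball whose center has been shifted at random.
The required penalty is an explicit weighted sum of log distances between the draws.
The resulting loss $L_n$ is strictly proper for every $n\ge2$, and its regret is invariant under translations, rotations and changes of scale (Theorem~\ref{thm:proper} and Corollary~\ref{cor:proper}).

Second, we show that $L_n$ tends to the log loss.
For densities with finite entropy and a finite logarithmic moment, its expectation converges to the cross entropy (Theorem~\ref{thm:limit}).
The same formula adapts to distributions on a submanifold without being given the submanifold or its dimension.
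On $\alpha$-H\"older densities, its regret is within $O(n^{-2\alpha/d})$ of the KL divergence and its second moment stays bounded (Theorem~\ref{thm:rate}).
The loss also inherits the efficiency of maximum likelihood as $n\to\infty$, while remaining consistent at every fixed $n$ (Theorem~\ref{thm:eff}).

Finally, we allow arbitrary stopping rules and show that they do not improve on this.
The rate $n^{-2\alpha/d}$ is optimal among one-observation losses with bounded second moment, proper or not (Theorem~\ref{thm:lower}).
Even with no moment bound, the regret of a proper loss with a fixed number of target observations cannot equal the KL divergence (Theorem~\ref{thm:impossible}).

\subsection{Related Work}
Black-box proper losses with one observation are called \emph{fair scores} in forecast verification \cite{ferro}.
The standard examples are kernel scores \cite{gr}, which are also used to train generative networks \cite{pd}.
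Fair versions of the log score were derived by Siegert, Ferro and Stephenson \cite{siegert} and by Leutbecher and Baran \cite{lb}, in both cases for Gaussian models.
On discrete domains, the log loss can be estimated without bias by Poisson sampling \cite{fkw} or inverse binomial sampling \cite{ibs}.
One could apply a discrete loss after binning $\R^d$, but this requires a grid suited to $n$ and to the data, and it ignores differences within a bin.
We know of no earlier bandwidth-free loss that is proper at every sample size and converges to the log loss.

Nearest-neighbor estimation of entropy goes back to Kozachenko and Leonenko \cite{kl}, and of divergence to Wang, Kulkarni and Verd\'u \cite{wkv}; see also \cite{bd}.
Devroye and Gy\"orfi \cite{dg} show that, for finite entropy, the entropy estimator is $L^1$-consistent exactly when a logarithmic moment is finite.
These results are asymptotic and do not give properness.
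Nearest-draw distances also serve as training objectives \cite{imle}, and best-of-$n$ objectives are known to favor a distorted model \cite{variety,zhou}.
In econometrics, simulated moments are consistent with a fixed number of draws \cite{mcfadden}, whereas nonparametric simulated likelihood needs that number to grow \cite{fs}.

Our construction combines two known ideas.
One is that a randomly sampled coverage function is concave in the sampling probabilities, as in the convex rounding of Dughmi, Roughgarden and Yan \cite{dry}.
The other is the use of a scale-invariant measure on balls to represent distance kernels \cite{takenaka}.
In one dimension the result is related to maximum spacing estimation \cite{ranneby}.
Theorem~\ref{thm:impossible} is in the spirit of Rosenblatt's proof that densities have no unbiased estimator \cite{rosenblatt}.

\section{Background}
We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $\omega$ for the volume of the unit ball.
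Whenever a radius $r$ appears, $v=\omega r^d$ is the corresponding volume.
We let $\log_+=\max(\log,0)$, and write $\gamma$ for Euler's constant and $\psi$ for the digamma function.
The letters $c$ and $C$ denote positive constants that may change from line to line.

As in \cite{fkw}, $p$ is the model, $q$ is the target, and $X$ and $Y$ are draws from them.
We identify a distribution with its density when it has one.
The cross entropy is $\CE(p,q)=-\int q\log p$, and $\KL(q\|p)=\CE(p,q)-\CE(q,q)$.

\subsection{Black-box proper losses}
\begin{defn}
An \emph{$(n,m)$ black-box loss} is a measurable function $L$ of $n$ i.i.d.\ draws from $p$, $m$ i.i.d.\ observations from $q$, and a random seed, all independent.
Its \emph{expected loss} is $\lbar(p,q)=\E L$, and its \emph{regret} is
\[D(p,q)=\lbar(p,q)-\lbar(q,q).\]
The loss is \emph{proper} on a class of distributions if it is integrable and $D(p,q)\ge0$ for all $p,q$ in the class.
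It is \emph{strictly proper} if also $D(p,q)>0$ for $p\ne q$.
\end{defn}

The seed is a convenience, since averaging over it gives a deterministic loss with the same expectation.
When $m=1$, we write $S(p,y)=\E[L\mid Y=y]$, which is a scoring rule in the classical sense.
The case $m=1$ is the one needed for forecasting and conditional generation, where each context has a single outcome.

\section{The Nearest-Neighbor Loss}
\subsection{A first attempt: distance to the nearest draw}
The smallest ball around $y$ that contains one of $n$ draws has volume of order $1/(np(y))$.
Its log volume is therefore a natural proxy for $-\log p(y)$.
One might hope to make this proxy proper by adding a correction that depends on the draws, as \cite{fkw} do for the squared loss.
This fails.

\begin{claim}\label{cl:naive}
For $n\ge2$, no loss of the form $\log\min_{i\le n}|x_i-y|+h(x_1,\dots,x_n)$ is proper on the bounded, compactly supported densities.
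\end{claim}

The proof is in Appendix~\ref{app:proper}.
The obstacle is asymmetry: $x$ may be the nearest neighbor of $y$ while $y$ is not the nearest neighbor of $x$.
We remove it by using all balls that contain $y$, instead of only those centered at $y$.

\subsection{Basic definitions}
For $|u|<1$, let $\|w\|_u$ be the least $r\ge0$ with $w\in B(ru,r)$.
For $w\neq0$,
\[\|w\|_u=\frac{|w|^2}{\langle w,u\rangle+\sqrt{\langle w,u\rangle^2+(1-|u|^2)|w|^2}}.\]
The balls $B(y+ru,r)$ contain $y$ and increase with $r$. Hence
\begin{equation}\label{eq:gauge}
\|x-y\|_u\le r\iff x\in B(y+ru,r),\qquad \frac{|w|}{2}\le\|w\|_u\le\frac{|w|}{1-|u|}.
\end{equation}

\begin{defn}\label{def:loss}
Let $n\ge2$ and let the seed $U$ be uniform in the unit ball.
Given draws $x_1,\dots,x_n$ and an observation $y$, let $R(y)=\min_{i\le n-1}\|x_i-y\|_U$.
Let $R_{i,1}\le\dots\le R_{i,n-1}$ be the sorted values of $\|x_l-x_i\|_U$ for $l\ne i$.
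For a function $g$, define
\begin{equation}\label{eq:loss}
L_n^g=g(R(y))+\frac1n\sum_{i=1}^n\Bigg[\sum_{j=1}^{n-1}\frac{g(R_{i,j})}{j(j+1)}-g(R_{i,1})\Bigg].
\end{equation}
The \emph{nearest-neighbor log loss} is $L_n=L_n^g+\gamma-1$ with $g(r)=\log(n\omega r^d)$.
We write $\lbar_n$, $D_n$ and $S_n$ for its expected loss, regret and scoring rule.
\end{defn}

The loss takes $O(n^2(d+\log n))$ operations to evaluate.
Its first term uses $n-1$ draws, and may be averaged over the choice of the omitted draw.

\subsection{Properness at every sample size}
For $a,b\ge0$, define
\[\phi(a)=\frac{1-\max(1-a,0)^n}{n},\qquad \beta(a,b)=\phi(a)+\phi'(a)(b-a)-\phi(b).\]
The function $\phi$ is concave, and strictly concave on $[0,1]$.
So $\beta\ge0$, and on $[0,1]^2$ it vanishes only when $a=b$.

\begin{theorem}\label{thm:proper}
Let $n\ge2$, and let $g:(0,\infty)\to\R$ be continuous and strictly increasing, with $g(0)=g(0+)\ge-\infty$.
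Suppose that $g(\|W-W'\|_U)$ is integrable whenever $W,W',U$ are independent and each of $W,W'$ has law $p$ or $q$.
Then the regret of $L_n^g$ is
\begin{equation}\label{eq:regret}
\int_0^\infty\frac1v\int_{\R^d}\beta\big(p(B(z,r)),\,q(B(z,r))\big)\,dz\,dg(r).
\end{equation}
It is nonnegative, and it is zero only if $p=q$.
\end{theorem}

\begin{proof}
Fix $r>0$, and let $L^{(r)}$ be the loss \eqref{eq:loss} for the step function $\ind\{\,\cdot>r\}$.
Write $a=p(B(z,r))$ and $b=q(B(z,r))$.
The point $Y+rU$ has density $b/v$ at $z$. By \eqref{eq:gauge},
\[\Pr[R(Y)>r]=\frac1v\int b(1-a)^{n-1}dz=\frac1v\int b\,\phi'(a)\,dz.\]

Next, let $N(z)$ be the number of the $n$ draws that lie in $B(z,r)$, and put $N_i=N(x_i+rU)$.
This count includes $x_i$, so $R_{i,j}>r$ exactly when $j\ge N_i$.
The $i$th bracket in \eqref{eq:loss} therefore telescopes:
\[\sum_{j=N_i}^{n-1}\frac1{j(j+1)}-\ind\{N_i=1\}=\frac{\ind\{N_i\ge2\}}{N_i}-\frac1n.\]
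Now average over $U$ and sum over $i$.
A ball holding $N(z)$ draws is reached from each of them, so the denominator cancels:
\[\sum_{i=1}^n\E_U\frac{\ind\{N_i\ge2\}}{N_i}=\frac1v\int\sum_{i:\,x_i\in B(z,r)}\frac{\ind\{N(z)\ge2\}}{N(z)}\,dz=\frac1v\int\ind\{N(z)\ge2\}\,dz.\]
Since $N(z)$ is binomial with parameters $n$ and $a$, we have $\frac1n\Pr[N(z)\ge2]=\phi(a)-a\phi'(a)$.
Thus, for any Borel distributions $p$ and $q$,
\begin{equation}\label{eq:step}
\E L^{(r)}=\frac1v\int\big[\phi(a)+\phi'(a)(b-a)\big]dz-\frac1n.
\end{equation}
All of these integrals are finite because $\int a\,dz=\int b\,dz=v$.
Subtracting the case $p=q$ shows that $L^{(r)}$ has regret $\frac1v\int\beta(a,b)\,dz$.

For general $g$, use the identity $g(R)-g(1)=\int(\ind\{R>r\}-\ind\{1>r\})\,dg(r)$, whose integrand has constant sign.
Every distance in \eqref{eq:loss} is one of finitely many pairwise distances, so each term is integrable.
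Fubini's theorem gives \eqref{eq:regret}.

Suppose \eqref{eq:regret} is zero.
Since $g$ is strictly increasing, there are radii $r\to0$ for which $p(B(z,r))=q(B(z,r))$ for almost every $z$.
For these radii, $X+rU$ and $Y+rU$ have the same law.
Letting $r\to0$ gives $p=q$.
\end{proof}

\subsection{Consequences}
Let $\Pcal$ be the class of Borel distributions with $\E\big|\log|X-X'|\big|<\infty$, where $X,X'$ are independent draws.
Let $\mu$ be the measure $dz\,dv/v^2$ on balls with center $z$ and volume $v$.

\begin{corollary}\label{cor:proper}
For every $n\ge2$, the loss $L_n$ is strictly proper on $\Pcal$, with
\[D_n(p,q)=\int\beta(p(B),q(B))\,\mu(dB).\]
The regret is unchanged when the same translation, rotation or dilation is applied to $p$ and $q$.
If $g$ is continuous, strictly increasing and bounded, then $L_n^g$ is strictly proper on all Borel distributions.
\end{corollary}

The integrability check is in Appendix~\ref{app:proper}.
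Unlike the KL divergence, $D_n$ is finite on $\Pcal$ even when $p$ and $q$ have disjoint supports.

Two special cases are familiar.
For $n=2$, the expected loss is $d\,(\E\log|X-Y|-\frac12\E\log|X-X'|)$ plus a constant, a kernel score.
For $d=1$, suppose $y$ lies between consecutive points of $x_1,\dots,x_{n-1}$, at distances $s$ and $t$ from them.
Then $\E_U\log R(y)$ equals $\log\frac{st}{s+t}$ plus a constant.
This is the change in the sum of log spacings caused by inserting $y$.

\section{Cross Entropy}
\subsection{Convergence to the log loss}
Let $\M$ be either $\R^d$, in which case $k=d$, or a compact $C^1$ submanifold without boundary of dimension $1\le k<d$.
In this subsection, densities are taken with respect to the volume measure $\lambda$ of $\M$.
Call a density $p$ \emph{admissible} if $\log(1+p(X))$ and $\log(1+|X|)$ have finite mean.
Admissible densities belong to $\Pcal$ and have finite entropy.

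\begin{theorem}\label{thm:limit}
There are constants $c_n$, depending only on $n,d,k$ and equal to zero when $k=d$, such that for all admissible $p$ and $q$,
\[\lbar_n(p,q)-c_n\to\frac dk\,\CE(p,q),\qquad D_n(p,q)\to\frac dk\,\KL(q\|p).\]
Both limits may be $+\infty$.
If they are finite, then $S_n(p,\cdot)-c_n\to-\frac dk\log p$ in $L^1(q)$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}.
The densities need not be continuous, bounded, or bounded away from zero.
The first term of the loss produces the cross entropy.
The penalty converges to a constant, although it is needed for properness at every finite $n$.

\subsection{Rate of convergence}
The link with the KL divergence rests on an identity that is exact for each $n$.
By Taylor's formula, $\beta(va,vb)=-v^2\int_a^b(b-t)\phi''(vt)\,dt$, and $-\int_0^\infty\phi''(vt)\,dv=1/t$.
Hence, for $a,b>0$,
\begin{equation}\label{eq:identity}
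\int_0^\infty\beta(va,vb)\,\frac{dv}{v^2}=b\log\frac ba-b+a.
\end{equation}
So $D_n$ is the KL divergence with $vp(z)$ and $vq(z)$ replaced by the masses of a ball.
The discrete loss of \cite{fkw} varies the number of draws at a fixed resolution; here the resolution varies and the number of draws is fixed.

For $0<\alpha\le1$, let $\Ccal_\alpha$ be the class of densities $1+f$ on $[0,1]^d$ such that $f$ vanishes outside $Q=[\frac14,\frac34]^d$, $|f|\le\frac12$, and $|f(x)-f(x')|\le|x-x'|^\alpha$.

\begin{theorem}\label{thm:rate}
There is a constant $C=C(d,\alpha)$ such that, for all $n\ge2$ and $p,q\in\Ccal_\alpha$,
\[|D_n(p,q)-\KL(q\|p)|\le Cn^{-2\alpha/d}\qquad\text{and}\qquad\E L_n^2\le C.\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}.
The loss does not depend on $\alpha$, so it attains all of these rates at once.

\section{Statistical Efficiency}
A main reason to use the log loss is that maximum likelihood attains the Cram\'er--Rao bound.
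Other proper scoring rules give consistent estimators, usually with a larger covariance \cite{dmv}.
For $L_n$, this gap closes as $n$ grows.

\begin{defn}
Let $\Theta$ be a compact subset of a convex open set $O$ in a Euclidean space, and let $\theta_0$ be an interior point of $\Theta$.
A family of densities $(p_\theta)_{\theta\in O}$ on $\R^d$ is \emph{regular} if the following hold.
\begin{enumerate}
\item Distinct parameters in $\Theta$ give distinct distributions.
\item Each map $\theta\mapsto p_\theta(x)$ is $C^3$. Its partial derivatives of orders $0$ to $3$ are at most $F(x)$ in absolute value, where $F$ is bounded and $\int F(x)(1+|x|)^\delta dx<\infty$ for some $\delta>0$.
\item Under $p_{\theta_0}$, the score $s=\nabla_\theta\log p_\theta|_{\theta_0}$ has a finite fourth moment, and the Fisher information $I=\E ss^\top$ is invertible.
\end{enumerate}
\end{defn}

For example, Gaussian and Student location-scale families are regular on bounded parameter sets with the scale bounded away from zero.

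\begin{theorem}\label{thm:eff}
Let $(p_\theta)$ be regular and let $Y_1,\dots,Y_T$ be i.i.d.\ from $p_{\theta_0}$.
Let $\hat\theta$ minimize $\sum_tS_n(p_\theta,Y_t)$ over $\Theta$.
For every fixed $n\ge2$, as $T\to\infty$,
\[\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\Sigma_n).\]
Moreover, $\Sigma_n\to I^{-1}$ as $n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:eff}.
The batch size $n$ affects only the covariance.
It does not have to grow with $T$ to remove a bias, in any dimension.
The theorem concerns $S_n$, which the average of $L_n$ over independent batches estimates without bias.
It does not account for the Monte Carlo error of that average.

\section{General Sampling Schemes}
In \cite{fkw}, randomizing the number of draws makes the cross entropy exactly implementable with $m=1$.
We now show that this has no continuous analogue.
In a \emph{sampling scheme}, the number of draws is an almost surely finite stopping time $N$.
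The decision to stop may use the seed, the $m$ target observations, and the draws so far.
The loss is any measurable function of what has been seen.

\begin{theorem}\label{thm:lower}
Let $n,V\ge1$.
Consider any sampling scheme and loss with $m=1$ such that $\E N\le n$ and $\E L^2\le V$ for all $p,q\in\Ccal_\alpha$.
Then, for a constant $c=c(d,\alpha)>0$,
\[\sup_{p,q\in\Ccal_\alpha}|D(p,q)-\KL(q\|p)|\ge c\,(nV)^{-2\alpha/d}.\]
\end{theorem}

This matches Theorem~\ref{thm:rate}.
Since properness is not assumed, exact properness costs nothing in the rate.

The next result drops all bounds on the variance and the sample size.
Let $\Dcal$ be the set of densities on $[0,1]^d$ with values in $[\frac12,\frac32]$.

\begin{theorem}\label{thm:impossible}
Fix $m\geq 1$, and let a loss under any sampling scheme be proper on $\Dcal$.
Then there is $\varepsilon>0$ such that
\[\inf\{D(p,q):p,q\in\Dcal,\ \|p-q\|_1\ge\varepsilon\}=0.\]
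In particular, by Pinsker's inequality, its expectation is not the cross entropy.
\end{theorem}

Both proofs are in Appendix~\ref{app:schemes}.

\section{Discussion}
\paragraph{Two-sample estimation.}
Given $n+1$ target observations, one can use $n$ of them in place of the model's draws and subtract the resulting loss from $L_n$.
The difference is an unbiased estimator of $D_n$.
It is thus an asymptotically unbiased estimator of the KL divergence whose mean, at every sample size, is nonnegative and vanishes only when $p=q$.

\paragraph{Atoms and numerical stability.}
The loss $L_n$ is not finite when two of the points coincide.
Replacing $\log r$ by $\log(r+\varepsilon)$ removes the singularity.
By Theorem~\ref{thm:proper}, the modified loss is strictly proper on all distributions with a finite logarithmic moment, for every $\varepsilon>0$.

\paragraph{Future work.}
The rate $n^{-2\alpha/d}$ is slow in high dimension, and Theorem~\ref{thm:lower} shows that faster rates need more structure.
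It would be useful to know whether the rate on a submanifold is governed by $k$ alone.
Another open question is how to divide a simulation budget between the batch size and the number of batches when training by stochastic gradients.

\section*{Broader Impacts}
This work is theoretical.
Exactly proper losses remove one incentive to distort the spread of a generative model, which matters in applications such as weather forecasting.
The guarantees assume independent draws, and should not be relied on when the model can coordinate its outputs within a batch.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proofs from Section 3}\label{app:proper}
\begin{proof}[Proof of Claim~\ref{cl:naive}]
Let $e$ be a unit vector, and let $\nu_1,\nu_2,\nu_3$ be uniform on balls of small radius $\eta$ around $0$, $e$ and $3e$.
Take $p=\sum_ja_j\nu_j$ and $q=\sum_jb_j\nu_j$.
The expected loss is $\sum_jb_jf_j(a)+H(a)$, where $H$ and the $f_j$ are polynomials and $f_j$ is the mean of the first term when $Y\sim\nu_j$.
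Properness gives $\sum_ja_j\,df_j+dH=0$ inside the simplex.
Hence $\sum_jf_j\,da_j=d(\sum_ja_jf_j+H)$ is an exact form.

If some draw falls in the observation's cluster, then so does the nearest draw, and this case contributes a function of $a_j$ alone.
Otherwise, the nearest draw is in the nearer of the other two clusters, unless all draws are in the farther one.
So, up to a function of $a_j$ alone and a uniform error $O(\eta)$,
\[f_1=a_3^n\log3,\qquad f_2=a_3^n\log2,\qquad f_3=a_1^n\log\tfrac32.\]
Substitute $da_2=-da_1-da_3$.
Up to exact forms and $O(\eta)$, the form $\sum_jf_j\,da_j$ equals $\log\frac32\cdot(a_3^n\,da_1+a_1^n\,da_3)$.
Since $n\ge2$, Green's theorem shows that this has a nonzero integral around a fixed circle in the region $a_1>a_3$.
For small $\eta$, this contradicts exactness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proper}]
Let $p,q\in\Pcal$.
By \eqref{eq:gauge} and the integrability of $\log(1-|U|)$, it suffices to show $\E\big|\log|X-Y|\big|<\infty$.
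By Fubini's theorem, both distributions have a finite logarithmic moment, which bounds the positive part.

For the negative part, if $|x-y|\le r$ then $B(x,2r)\cap B(y,2r)$ has volume at least $v$. So
\[\Pr[|X-Y|\le r]\le\frac1v\int p(B(z,2r))\,q(B(z,2r))\,dz\le2^{d-1}\big(\Pr[|X-X'|\le4r]+\Pr[|Y-Y'|\le4r]\big).\]
The second step uses $2ab\le a^2+b^2$ and $\int p(B(z,2r))^2dz\le2^dv\Pr[|X-X'|\le4r]$.
The right side is integrable against $dr/r$ on $(0,1)$, as required.

Theorem~\ref{thm:proper} now applies with $dg=dv/v$.
Invariance follows because $\mu$ is invariant under the stated maps.
For bounded $g$, integrability is automatic.
\end{proof}

\subsection{Proofs from Section 4}\label{app:limit}
Let $Y\sim q$, $X_1,\dots,X_{n-1}\sim p$ and $U$ be independent.
Let $R_1\le\dots\le R_{n-1}$ be the sorted values of $\|X_i-Y\|_U$, and put $Z_j=nR_j^k$.
The distance $R(Y)$ in the loss is $R_1$.
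The distance $R_{i,j}$ has the law of $R_j$ in the case $q=p$.

\begin{lemma}\label{lem:tails}
There is $C=C(\M)$ such that, for all $K,t,r>0$, $A\ge1$ and $j\le n-1$:
\begin{enumerate}
\item[(i)] $\Pr[Z_1\le t]\le\Pr[q(Y)>K]+CKt$.
\item[(ii)] If $t\le n$, then $\Pr[Z_j>t]\le\Pr[q(Y)>Kp(Y)]+\Pr[|Y|>A]+CKA^dj/t$.
\item[(iii)] $\Pr[R_j>r]\le\frac{n-1}{n-j}\Pr[\|X_1-Y\|_U>r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard properties of $\M$.
Every ball of radius $r$ has $\lambda$-measure at most $Cr^k$.
For $r\le1$, the $r$-neighborhood of $\M\cap B(0,A)$ has volume at most $CA^dr^{d-k}$.
In (i) and (ii), let $t=nr^k$.

(i) If $R_1\le r$, then $|X_i-Y|\le2r$ for some $i$.
For each $i$, conditioning on $X_i$ gives $\Pr[|X_i-Y|\le2r,\ q(Y)\le K]\le CKr^k$.

(ii) Write $a=p(B(z,r))$.
The probability that $R_j>r$, $q(Y)\le Kp(Y)$ and $|Y|\le A$ is at most
\[\frac Kv\int a\Pr[\mathrm{Bin}(n-1,a)<j]\,dz,\]
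where $z$ ranges over the neighborhood above.
The integrand is at most $j/n$, because $a\Pr[\mathrm{Bin}(n-1,a)=i]=\frac{i+1}n\Pr[\mathrm{Bin}(n,a)=i+1]$.

(iii) If $R_j>r$, then at least $n-j$ of the $n-1$ distances exceed $r$.
Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Integrability.}
Lemma~\ref{lem:tails}(i), with $n=2$, $q=p$ and $K=t^{-1/2}$, shows that admissible densities lie in $\Pcal$.
For any density $h$, we have $\E\log_+(h/q)(Y)\le1$.
Taking $h=p$ gives $\CE(p,q)>-\infty$.
Taking $h\propto(1+|x|)^{-d-1}$ shows that $\CE(q,q)$ is finite, and likewise $\CE(p,p)$.

\emph{Limit in distribution.}
Let $w(y,u)$ be the $k$-volume of the intersection of $B(u,1)$ with the tangent space of $\M$ at $y$.
By rotation invariance, $\kappa=\E_U\log w(y,U)$ depends only on $d$ and $k$.
It is finite, and it equals $\log\omega$ when $k=d$.
At every Lebesgue point $y$ of $p$,
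\[p(B(y+ru,r))/r^k\to p(y)\,w(y,u)\qquad(r\to0).\]
By the Poisson limit of the binomial distribution, conditionally on $(Y,U)$,
\[Z_j\Rightarrow\frac{\Gamma_j}{p(Y)\,w(Y,U)},\]
where $\Gamma_j$ is $\mathrm{Gamma}(j,1)$ and the limit is $+\infty$ if $p(Y)=0$.
The logarithm of the limit has mean $\psi(j)+\CE(p,q)-\kappa$.

\emph{Uniform integrability.}
Write $\log Z_j=W_j+k\log_+R_j$, where $W_j=\log\min(Z_j,n)$.
For $\tau>0$, Lemma~\ref{lem:tails} gives
\begin{align*}
\Pr[W_j<-\tau]&\le\Pr[q(Y)>e^{\tau/2}]+Ce^{-\tau/2},\\
\Pr[W_j>\tau+\log j]&\le\Pr[q(Y)>e^{\tau/3}p(Y)]+\Pr[|Y|^d>e^{\tau/3}]+Ce^{-\tau/3}.
\end{align*}
The second event is empty unless $je^\tau<n$, so part (ii) applies.
Neither bound depends on $n$ or $j$.

The first bound is integrable in $\tau$.
So if $\CE(p,q)=\infty$, Fatou's lemma gives $\E\log Z_1\to\infty$.
Suppose now that $\CE(p,q)<\infty$.
Then $\E\log_+(q/p)(Y)<\infty$, and the second bound is integrable too.
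Hence $W_j$ is uniformly integrable in $n$, and $\E|W_j|\le C+\log j$ for a constant depending on $p$ and $q$.

Also $R_j\to0$ in probability.
By (iii) and dominated convergence,
\[\E\log_+R_j=\int_1^\infty\Pr[R_j>r]\,\frac{dr}r\to0,\qquad\text{and}\qquad\E\log_+R_j\le C\,\frac{n-1}{n-j}.\]
We conclude that, for each fixed $j$,
\begin{equation}\label{eq:term}
\E\log Z_j\to\psi(j)+\CE(p,q)-\kappa.
\end{equation}

\emph{The penalty.}
Take $q=p$, and consider $\sum_{j<n}\E\log Z_j/(j(j+1))$.
The terms with $j\le n/2$ are dominated by $(C+\log j)/(j(j+1))$.
The remaining terms sum to $O(\log n/n)$.
So we may pass to the limit termwise.
Since $\psi(j)-\psi(1)=\sum_{i<j}1/i$,
\[\sum_{j<n}\frac{\E\log Z_j}{j(j+1)}-\E\log Z_1\to\sum_{j\ge1}\frac{\psi(j)-\psi(1)}{j(j+1)}=\sum_{i\ge1}\frac1{i(i+1)}=1.\]

\emph{Conclusion.}
We have $\log(n\omega R_j^d)=\frac dk\log Z_j+\log\omega+(1-\frac dk)\log n$, and the coefficients in \eqref{eq:loss} sum to $1-\frac1n$.
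Using $\psi(1)=-\gamma$, we obtain $\lbar_n(p,q)-c_n\to\frac dk\CE(p,q)$ with
\[c_n=\big(1-\tfrac dk\big)\log n+\log\omega+\gamma-1+\tfrac dk(1-\gamma-\kappa).\]
This is zero when $k=d$.
Subtracting the case $p=q$ gives the limit of $D_n$.

For the last assertion, clip $W_1$ to $[-\tau,\tau]$.
Its conditional mean given $Y$ then converges pointwise and boundedly.
By uniform integrability, the $L^1$ error from clipping tends to zero as $\tau\to\infty$, uniformly in $n$.
Hence $\E[\log Z_1\mid Y]\to-\gamma-\log p(Y)-\kappa$ in $L^1(q)$.
The penalty does not depend on $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $G_v(x)=\beta(vp(x),vq(x))$, which vanishes outside $Q$.
By Corollary~\ref{cor:proper} and \eqref{eq:identity}, with $B=B(z,r)$,
\[D_n(p,q)-\KL(q\|p)=\int_0^\infty\int\Big[\beta(p(B),q(B))-\frac1v\int_BG_v\Big]\,dz\,\frac{dv}{v^2}.\]
Balls that miss $Q$ contribute zero.
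Let $v_0=\omega8^{-d}\le\frac14$.

\emph{Balls with $r\le\frac18$.}
Such a ball that meets $Q$ lies in $[0,1]^d$.
Let $\Phi(a,b)=\beta(va,vb)$ on $[\frac12,\frac32]^2$.
The bracket is $\Phi$ at the average of $(p,q)$ over $B$, minus the average of $\Phi(p,q)$.
We have
\[\beta_{bb}=-\phi''(b),\qquad\beta_{ab}=\phi''(a),\qquad\beta_{aa}=\phi'''(a)(b-a)-\phi''(a).\]
The arguments of $\beta$ lie in $[v/2,3/8]$, so the second derivatives of $\Phi$ are at most $Cv^2n(1+nv)e^{-nv/2}$ in absolute value.
Expand $\Phi$ around the average of $(p,q)$.
The linear term averages to zero, and $(p,q)$ varies by at most $Cr^\alpha$ on $B$.
So these balls contribute at most
\[C\int_0^{v_0}n(1+nv)e^{-nv/2}v^{2\alpha/d}\,dv\le Cn^{-2\alpha/d}.\]

\emph{Balls with $r>\frac18$.}
By concavity, $0\le\beta(a,b)\le|a-b|\,\phi'(\min(a,b))$.
Thus $G_v\le v(1-v_0/2)^{n-1}$, and $G_v=0$ for $v\ge2$.
The total contribution of $G_v$ is at most $Ce^{-cn}$.

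Next, $p(B)\ne q(B)$ only if the boundary of $B$ meets $Q$.
This confines $z$ to a set of volume at most $Cr^{d-1}$.
Such a ball contains a ball of radius $\frac18$ that meets $Q$, so both masses are at least $v_0/2$.
These terms contribute at most $Ce^{-cn}\int_{v_0}^\infty r^{d-1}v^{-2}dv\le Ce^{-cn}$.

\emph{Second moment.}
On $\Ccal_\alpha$ we have $q\le\frac32$, $q\le3p$ and $|Y|\le\sqrt d$.
Lemma~\ref{lem:tails} bounds both $\Pr[W_j<-\tau]$ and $\Pr[W_j>\tau+\log j]$ by $Ce^{-\tau}$.
Also $\log_+R_j\le\log(\sqrt d/(1-|U|))$.
So $\log Z_j$ has $L^2$ norm at most $C(1+\log j)$.
Minkowski's inequality applied to \eqref{eq:loss} gives $\E L_n^2\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
We use the following standard result \cite[Theorem 5.41]{vdv}.
Let $\chi_\theta(y)$ be $C^2$ in $\theta$, with second derivatives dominated near $\theta_0$ by an integrable function.
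Suppose $\chi_{\theta_0}(Y)$ has mean zero and covariance $V$, and $J=\E\nabla\chi_{\theta_0}(Y)$ exists and is invertible.
Then any consistent sequence of roots of $\sum_t\chi_\theta(Y_t)$ satisfies $\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,J^{-1}VJ^{-\top})$.

\begin{proof}
\emph{Smoothness.}
For a ball $B$, write $a=p_\theta(B)$ and $\Psi_\theta=\phi(a)+\phi'(a)(\ind\{y\in B\}-a)$.
By \eqref{eq:step} with $q$ a point mass at $y$,
\[S_n(p_\theta,y)-S_n(p_{\theta_0},y)=\int(\Psi_\theta-\Psi_{\theta_0})\,d\mu,\qquad\nabla\Psi_\theta=\phi''(a)\,\nabla a\,(\ind\{y\in B\}-a).\]
Write $F(B)=\int_BF$.
Since $p_\theta$ has total mass one, each derivative of $a$ of order $1$ to $3$ is at most $\min(F(B),F(B^c))$ in absolute value.
So each derivative of $\Psi_\theta$ of these orders is bounded by
\[C_n\min(F(B),F(B^c))\,\big(\ind\{y\in B\}+F(B)\big).\]
For balls with $v\le1$, use $F(B)\le Cv$. For larger balls, use $F(B^c)$. This gives
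\[\int_{B\ni y}\min(F(B),F(B^c))\,d\mu\le C+\int F(x)\,\E\log_+(\omega\|x-y\|_U^d)\,dx\le C\big(1+\log(1+|y|)\big).\]
Integrating this bound against $F(y)\,dy$ controls the remaining term.
Thus $S_n(p_\theta,y)$ is $C^3$ in $\theta$, with derivatives at most $C_n(1+\log(1+|y|))$.
This envelope has all moments under $p:=p_{\theta_0}$.

\emph{Asymptotic normality.}
The centered loss is Lipschitz in $\theta$ with an integrable constant, so the law of large numbers holds uniformly on $\Theta$.
Its mean $D_n(p_\theta,p)$ is continuous, and by Corollary~\ref{cor:proper} it vanishes only at $\theta_0$.
Hence $\hat\theta$ is consistent, and with probability tending to one it is a stationary point.

Define
\[K_ns(y)=\int_{B\ni y}(n-1)(1-p(B))^{n-2}\Big(\int_Bs\,dp\Big)\,\mu(dB).\]
At $\theta_0$ we have $\nabla a=\int_Bs\,dp$.
So the gradient of $S_n$ is $-(K_ns-\E K_ns)$, and its expected Hessian is
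\[J_n=-\int\phi''(a)\,\nabla a\,\nabla a^\top d\mu=\E[s\,(K_ns)^\top].\]
If $\xi^\top J_n\xi=0$, then $\xi^\top s\,p$ integrates to zero over almost every small ball.
It therefore vanishes almost everywhere, and $\xi=0$ because $I$ is invertible.
So $J_n$ is invertible, and the cited theorem applies with $\Sigma_n=J_n^{-1}\mathrm{Cov}(K_ns)J_n^{-1}$.

\emph{The limit in $n$.}
It remains to show that $K_ns\to s$ in $L^2(p)$.
Let $n\ge3$, $Y\sim p$, $t=nr^d$ and $B=B(Y+rU,r)$. Put
\[\pi_{n,t}=(n-1)\,p(B)(1-p(B))^{n-2},\qquad\bar s_{n,t}=\frac1{p(B)}\int_Bs\,dp.\]
Then $K_ns(Y)=\E_U\int_0^\infty\pi_{n,t}\bar s_{n,t}\,dt/t$.
For fixed $t$, Lebesgue differentiation gives, almost surely,
\[\pi_{n,t}\,\bar s_{n,t}\to\omega t\,p(Y)\,e^{-\omega tp(Y)}\,s(Y).\]
The integral of this limit against $dt/t$ is $s(Y)$.

Given $B$, the point $Y$ has law $p(\,\cdot\mid B)$.
So $\bar s_{n,t}=\E[s(Y)\mid B]$ and $\|\bar s_{n,t}\|_4\le\|s\|_4$.
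Since $0\le\pi_{n,t}\le1$, the convergence above also holds in $L^2$.
By H\"older's inequality,
\[\|\pi_{n,t}\bar s_{n,t}\|_2\le(\E\pi_{n,t})^{1/4}\|s\|_4.\]

Now $\E\pi_{n,t}$ is the probability that exactly one of $n-1$ draws lies in $B$.
It is at most $\min(\Pr[Z_1\le t],\Pr[Z_2>t])$.
We bound this with Lemma~\ref{lem:tails}, taking $q=p$.
\begin{itemize}
\item For $t\le1$, part (i) gives $Ct$, because $p$ is bounded.
\item For $1\le t\le n$, part (ii) with $K=1$ and $A=t^{1/(2d)}$ gives $Ct^{-c}$.
\item For $t>n$, the bound at $t=n$ gives $Cn^{-c}$. Part (iii) gives $Cr^{-c}$, because $\|X_1-Y\|_U$ has a finite moment of order $\min(\delta,\frac12)$. The geometric mean of the two is at most $Ct^{-c}$, after decreasing $c$.
\end{itemize}
Thus $\|\pi_{n,t}\bar s_{n,t}\|_2\le C\min(t,1/t)^c$ for all $n\geq 3$, and this is integrable against $dt/t$.
Minkowski's integral inequality and dominated convergence give $K_ns\to s$ in $L^2(p)$.
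Hence $J_n\to I$, $\mathrm{Cov}(K_ns)\to I$, and $\Sigma_n\to I^{-1}$.
\end{proof}

\subsection{Proofs from Section 6}\label{app:schemes}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a hypercube of perturbations, as in Assouad's method.
Divide $Q$ into equal cubes $Q_j$ of side $h$, with lower corners $x_j$.
Let $f_j(x)=h^\alpha f((x-x_j)/h)$, where $f$ is a fixed nonzero Lipschitz function supported in $[0,1]^d$ with integral zero.
If $f$ is scaled down enough, then $q_\sigma=1+\sum_j\sigma_jf_j\in\Ccal_\alpha$ for every sign vector $\sigma$ and every $h$.
Writing $1$ for the uniform density,
\begin{align*}
\KL(q_\sigma\|1)+\KL(1\|q_\sigma)&=\int(q_\sigma-1)\log q_\sigma\ge c_0h^{2\alpha},\\
D(1,q_\sigma)+D(q_\sigma,1)&=\int\big(S(1,y)-S(q_\sigma,y)\big)(q_\sigma(y)-1)\,dy.
\end{align*}
Let $\sigma$ be uniformly random, and let $\sigma^j$ be $\sigma$ with sign $j$ flipped.
The mean of the second line is
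\begin{equation}\label{eq:flip}
-\frac12\sum_j\int_{Q_j}f_j(y)\,\E_\sigma\big[\sigma_j\big(S(q_\sigma,y)-S(q_{\sigma^j},y)\big)\big]\,dy.
\end{equation}

Fix $y$, and run the scheme on the model $q_\sigma$.
Let $P_\sigma$ be the law of the seed and the stopped sequence of draws.
Let $N_\sigma(y)$ and $V_\sigma(y)$ be the means of $N$ and $L^2$.
By Wald's identity,
\[\KL(P_\sigma\|P_{\sigma^j})=N_\sigma(y)\,\KL(q_\sigma\|q_{\sigma^j})\le CN_\sigma(y)\,h^{2\alpha+d}.\]
For any two laws, $\int(\sqrt P-\sqrt{P'})^2\le\KL(P\|P')$.
The Cauchy--Schwarz inequality therefore gives
\[|S(q_\sigma,y)-S(q_{\sigma^j},y)|\le C\big(V_\sigma(y)+V_{\sigma^j}(y)\big)^{1/2}N_\sigma(y)^{1/2}h^{\alpha+d/2}.\]
The hypotheses for the uniform target say that $\int V_\sigma\le V$ and $\int N_\sigma\le n$.
Since the cubes are disjoint, a second use of Cauchy--Schwarz bounds \eqref{eq:flip} by $Ch^{2\alpha}(nVh^d)^{1/2}$.

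Choose $h$ of order $(nV)^{-1/d}$ so that this is at most $c_0h^{2\alpha}/2$.
Then, for some $\sigma$, one of the two regrets differs from the corresponding KL divergence by at least $c_0h^{2\alpha}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
\emph{A series for the loss.}
Let $y$ denote the tuple of $m$ observations.
Averaging $L\ind\{N=t\}$ and $|L|\ind\{N=t\}$ over the seed gives functions $A_t$ and $\bar A_t$ of $(x_1,\dots,x_t,y)$.
They are Lebesgue integrable, because $L$ is integrable when $p=q=1$. Put
\[S^t_p(y)=\int A_t\,p^{\otimes t}\,dx,\qquad\Lambda(p)=\sum_t\iint\bar A_t\,p^{\otimes t}\,dx\,dy.\]
Then $\sum_t\|S^t_p\|_1\le\Lambda(p)<\infty$.
With $S_p=\sum_tS^t_p$, we have $\lbar(p,q)=\langle S_p,q^{\otimes m}\rangle$.

Suppose $p'\to p$ in $\Dcal$ in the weak-$*$ topology of $L^\infty$.
Then all tensor powers converge weak-$*$, since they are bounded and product functions span a dense subspace of $L^1$.
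By dominated convergence, $S^t_{p'}\to S^t_p$ in $L^1$ for each $t$.
Likewise, each term of $\Lambda$ is weak-$*$ continuous, and so is $\lbar$ in its second argument.

In particular, $\Lambda$ is finite and lower semicontinuous on the complete metric space $(\Dcal,\|\cdot\|_1)$.
By Baire's theorem, it is at most some $C_0$ on a ball.
Move the center of that ball slightly toward the uniform density.
This gives $p_0$ and $\delta>0$ such that $p_0+f\in\Dcal$ and $\Lambda(p_0+f)\le C_0$ whenever $|f|\le\delta$ and $\int f=0$.

\emph{A walk through finer scales.}
Fix an integer $K\ge1$, and let $\eta=\delta/K$ and $J=K^2$.
Let $\rho_l$ be the $l$th Rademacher function of the first coordinate.
For indices $l_0<l_1<\cdots$ to be chosen, set
\[f_0=0,\qquad f_{i+1}=f_i+\eta\,\ind\{|f_i|<\delta\}\,\rho_{l_i},\qquad p_i=p_0+f_i.\]
Under Lebesgue measure, $(f_i)$ is a simple random walk stopped at $\pm\delta$.
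So $p_i\in\Dcal$ and $\Lambda(p_i)\le C_0$.
Let $\zeta$ be the probability that $|f_J|=\delta$.
Then $\int f_J^2\ge\zeta\delta^2$, and also $\int f_J^2\ge J\eta^2(1-\zeta)=(1-\zeta)\delta^2$.
Hence $\int f_J^2\ge\delta^2/2$, and $\|p_J-p_0\|_1\ge\delta/2$.

Fix $\tau>0$.
Given $p_i$, choose $t_i$, larger than all earlier choices, with $\sum_{t>t_i}\|S^t_{p_i}\|_1\le\tau$.
As $l_i\to\infty$, we have $p_{i+1}\to p_i$ weak-$*$.
So we can choose $l_i$ such that
\[\sum_{t\le t_i}\|S^t_{p_{i+1}}-S^t_{p_i}\|_1\le\tau,\qquad|\lbar(p_j,p_{i+1})-\lbar(p_j,p_i)|\le\tau\quad\text{for }j\in\{0,i\}.\]
For $i\le J$, the function $S_{p_i}$ is then within $(J+1)\tau$ in $L^1$ of the partial sum $\sum_{t\le t_i}S^t_{p_J}$.
These are partial sums of a single series, so
\begin{equation}\label{eq:length}
\sum_{i<J}\|S_{p_{i+1}}-S_{p_i}\|_1\le\Lambda(p_J)+2J(J+1)\tau\le C_0+2J(J+1)\tau.
\end{equation}

\emph{The regret.}
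By properness and the choice of $l_i$,
\begin{align*}
\lbar(p_i,p_i)-\lbar(p_{i+1},p_{i+1})&\le\lbar(p_{i+1},p_i)-\lbar(p_{i+1},p_{i+1})\\
&\le\big\langle S_{p_{i+1}}-S_{p_i},\ p_i^{\otimes m}-p_{i+1}^{\otimes m}\big\rangle+\tau\\
&\le m(3/2)^{m-1}\eta\,\|S_{p_{i+1}}-S_{p_i}\|_1+\tau.
\end{align*}
Sum over $i<J$, and use \eqref{eq:length} together with $\lbar(p_0,p_J)\le\lbar(p_0,p_0)+J\tau$.
For $\tau$ small enough,
\[D(p_0,p_J)\le\frac{m(3/2)^{m-1}C_0\delta+1}{K}.\]
Since $K$ is arbitrary, the theorem holds with $\varepsilon=\delta/2$.
\end{proof}

\end{document}
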